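# Complete separation theorems for arbitrary random variables on square-free chain event graphs and Bayesian networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A chain event graph (CEG) implies independences between random variables constructed from its paths. We determine all of them when the graph has finitely many steps and, almost surely, no path meets a stage twice. Outcomes and stages may range over any standard Borel spaces. Each stage carries an unrestricted density with respect to a fixed reference measure, and the three variables in an enquiry may be any measurable functions of the path. An independence is implied exactly when, for almost every value of the conditioning variable, no single stage is requisite for both of the other two variables. Equivalently, the conditioned graph can be replaced by one with a stalk between them. For stratified graphs we give a criterion that involves no parameters. For Bayesian networks, discrete or continuous, this yields a complete d-separation theorem for arbitrary functions. Symmetry, decomposition and weak union then generate every implied statement from d-separation, one value at a time, when the conditioning variable is discrete. A polynomial example shows that these rules do not suffice for continuous conditioning. We also refute a conjecture of Smith and Anderson on reading a network from a few trees.

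## 1 Introduction

For a Bayesian network (BN), d-separation identifies exactly which conditional independences hold between subvectors of its variables [5, 10]. Many enquiries, however, concern other quantities: a difference, a maximum, or the state of a process at a random time. Smith and Anderson [13] made this a central motivation for the chain event graph. They showed how cuts of a CEG define variables that are conditionally independent. They also showed that a *stalk*, a position through which all paths pass, makes the pieces (*peas*) on either side of it independent, including after conditioning on certain events. This leaves the converse problem. Given any three functions $F,G,H$ of the path, when does the graph imply $F\amalg G\mid H$?

Thwaites and Smith [15] proved a separation theorem for variables attached to the positions of a finite uncoloured CEG. Wilkerson [16] developed an ancestral construction for finite coloured graphs. The closest work on arbitrary functions is the theory of factored spaces of Garrabrant [3] and Garrabrant et al. [4], extended to general measurable spaces by Mayer [9]. It characterises the independences between functions of a family of independent variables. By attaching one such variable to each stage, it can be applied to discrete BNs and to finite CEGs without repeated stages.

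That device fails once a continuous variable has a child. There are then uncountably many stages, one for each value of the parent. A measurable function on a product space depends on only countably many coordinates, so the path is no longer a measurable function of the stage variables. Here we work directly with the unfolding process instead.

For illustration, let $X_1,X_2,X_3$ be a real Markov chain with an unknown initial density and one unknown transition density, used at both transitions. Put $\tau=1$ if $X_1>0$, and $\tau=2$ otherwise. The strong Markov property gives

$$\tau\amalg X_{\tau+1}\mid X_\tau .$$

The BN $X_1\to X_2\to X_3$ does not imply this statement. Now regard each state as a stage, and suppose that $X_\tau=h>0$ is observed. Among alterations made at a single stage, only one at the root changes the law of $\tau$, and only one at $h$ changes the law of $X_{\tau+1}$. We prove that this kind of disjointness is always necessary and sufficient.

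Section 2 defines the models. Section 3 proves the separation theorem (Theorem 1), including a converse to the stalk theorem of [13], and its parameter-free form for stratified graphs (Theorem 2). With countably many stages, the equivalence of parts (a) and (b) of Theorem 1 is essentially contained in [3, 4, 9]. Our contribution is to allow arbitrary stage spaces and to obtain the graphical forms of the criterion. Section 4 treats BNs and the conjecture in [13].

## 2 Some Background on CEGs with General Florets

### 2.1 Graphs and their models

All spaces are standard Borel and all maps are Borel.

**Definition 1** *A* CEG $\mathcal C$ *of length $n$ consists of an outcome space $\mathbb X$, a stage space $\mathbb S$, a reference probability kernel $\mu(s,dx)$ from $\mathbb S$ to $\mathbb X$, and maps $s_i:\mathbb X^{i-1}\to\mathbb S$ for $1\le i\le n$. The path $(X_1,\dots,X_n)$ meets the stages $S_i=s_i(X_1,\dots,X_{i-1})$.*

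*A* primitive *is a function $k:\mathbb S\times\mathbb X\to[0,\infty)$ with $\int k(s,x)\mu(s,dx)=1$ for all $s$. Under the law $P_k$, the outcome $X_i$ is drawn from $k(S_i,x)\mu(S_i,dx)$ given the past. The graph* implies *a statement if it holds under every $P_k$.*

The constant primitive $1$ gives a reference law $P_1$, and

$$dP_k=L_k\,dP_1,\qquad L_k=\prod_{i=1}^n k(S_i,X_i).$$

Following the terminology of [6], call $\mathcal C$ *square-free* if $S_1,\dots,S_n$ are distinct $P_1$-almost surely. Call it *stratified* if $S_i\in\mathbb S_i$ for disjoint sets $\mathbb S_1,\dots,\mathbb S_n$. A stage is a *dummy* if $\mu(s,\cdot)$ is a point mass. We assume without loss that $\mathbb S$ contains a supply of unused dummies.

Definition 1 includes the following.

1. Every finite CEG. Use the stage bijections to label corresponding edges alike, and pad short paths with dummies.
2. Every model $X_i\amalg(X_1,\dots,X_{i-1})\mid Q_i$, with densities relative to a product measure, in which $Q_i$ is a given function of the past. Take $S_i=(i,Q_i)$. This graph is stratified. It is a BN when each $Q_i$ is a subvector.
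3. Time-homogeneous Markov chains with Lebesgue densities. Take $S_{i+1}=X_i$. This graph is square-free but not stratified.

### 2.2 Evidence

Let $\mathcal U$ be the vector space of bounded functions $u$ on $\mathbb S\times\mathbb X$ with $\int u(s,x)\mu(s,dx)=0$ for all $s$. Let $\mathcal K$ be the convex set of primitives $1+u$, $u\in\mathcal U$, that are bounded away from zero.

**Notation 1** Evidence *is a probability measure $\nu$ on paths under which the stages are almost surely distinct. For bounded $\varphi$ and $k\in1+\mathcal U$, put*

$$Z(\varphi,k)=\int\varphi L_k\,d\nu .$$

*For $k\in\mathcal K$, the* posterior *is $\nu_k=L_k\nu/Z(1,k)$. Write $F\amalg_\nu G$ if $F$ and $G$ are independent under $\nu_k$ for all $k\in\mathcal K$.*

The evidence of interest is the regular conditional law $\nu^h$ of $P_1$ given $H=h$. If $\mathcal C$ is square-free, this is evidence for almost every $h$. "Almost every $h$" always refers to the $P_1$-law of $H$.

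A *test function* for $F$ is $f=1+\mathbf 1_{\{F\in D\}}$, where $D$ belongs to a fixed countable algebra generating the Borel sets. The constant $1$ is one of these. Test functions $g$ for $G$ are defined likewise. Then $F\amalg_\nu G$ is equivalent to

$$Z(fg,k)\,Z(1,k)=Z(f,k)\,Z(g,k)\quad\text{for all }f,g\text{ and }k\in\mathcal K. \tag{1}$$

To control null sets, call a real function $\Phi$ on $\mathcal K$ *regular* if it is real-analytic on every segment, and $\Phi(k_m)\to\Phi(k)$ whenever $k_m\to k$ in $\mathcal K$ pointwise with a uniform bound. Each $Z(\varphi,\cdot)$ is regular. Sums and products of regular functions are regular, as are quotients with nonvanishing denominator.

**Lemma 1** *There is a countable $\mathcal K_0\subset\mathcal K$ such that any regular function vanishing on $\mathcal K_0$ vanishes on $\mathcal K$.*

**Proof.** Put $\pi v(s,x)=v(s,x)-\int v(s,x')\mu(s,dx')$. Let $\mathcal K_0$ consist of the functions $1+\pi v$, where $|v|\le1/4$ and $v$ is a rational simple function over a fixed countable generating algebra of $\mathbb S\times\mathbb X$. The map $\pi$ preserves bounded pointwise convergence. By the monotone class theorem, the regular function therefore vanishes at $1+\pi v$ for all Borel $v$ with $|v|\le1/4$. These points include an initial part of the segment from $1$ to any $k\in\mathcal K$. Analyticity finishes the proof. ■

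Suppose, therefore, that an identity between regular functions holds almost surely for each $f,g,k$. Then almost surely it holds for all $f,g,k$ at once. The same is true of identities involving two primitives, by applying the lemma to each in turn.

**Lemma 2** *A square-free CEG implies $F\amalg G\mid H$ if and only if $F\amalg_{\nu^h}G$ for almost every $h$.*

**Proof.** By Bayes' rule, the conditional law of $P_k$ given $H=h$ is proportional to $L_k\nu^h$. For $k\in\mathcal K$ the laws $P_k$ and $P_1$ are equivalent. So the implied statement gives (1) for each $k$ and almost every $h$, and Lemma 1 gives necessity.

Conversely, let $k$ be any primitive. Normalise $\min(k,m)+1/m$ at each stage to obtain $k_m\in\mathcal K$. Then $k_m\to k$ pointwise, so $L_{k_m}\to L_k$ in $L^1(P_1)$ by Scheffé's lemma. Along a subsequence, convergence holds in $L^1(\nu^h)$ for almost every $h$. Hence the identity in (1) passes from $k_m$ to $k$. ■

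Fix conditional laws $\kappa_i(dx)$ of $X_i$ given the past under $\nu$, and use them to define

$$Z_i(\varphi,k)=E_\nu\Big[\varphi\prod_{j>i}k(S_j,X_j)\,\Big|\,X_1,\dots,X_i\Big].$$

After almost every history, the remaining steps form a shorter CEG with evidence, and $Z_i$ is its functional.

Fix such a history of length $i-1$. Let $w$ be a bounded positive function on $\mathbb X$, bounded away from zero, and put $c(w)=\int w(x)\mu(S_i,dx)$. Let $k^w$ equal $w/c(w)$ at the stage $S_i$ and equal $k$ elsewhere. Since $S_i$ is not met again,

$$\int w(x)\,Z_i(\varphi,k)\,\kappa_i(dx)=c(w)\,Z_{i-1}(\varphi,k^w). \tag{2}$$

The choice $w=k(S_i,\cdot)$ gives $c(w)=1$ and $k^w=k$.

## 3 Conditional Independence in Square-Free CEGs

### 3.1 Requisite stages and shellings

A set of stages $T$ *affects* a function on $\mathcal K$ if the function takes different values at two primitives that agree outside $T\times\mathbb X$.

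**Definition 2** *A stage $s$ is* requisite *for $F$ under $\nu$ if $\{s\}$ affects the law of $F$ under $\nu_k$.*

The word is borrowed from Shachter [11]. A requisite stage is met with positive $\nu$-probability, so there are at most countably many.

**Definition 3** *The pair $(\mathcal C,\nu)$ can be* shelled between $F$ and $G$ *if there are two CEGs with evidence, on the same $\mathbb X,\mathbb S,\mu$, carrying variables $F'$ and $G'$ respectively, whose functionals satisfy*

$$Z(fg,k)=Z'(f,k)\,Z''(g,k)\quad\text{for all }f,g\text{ and }k\in\mathcal K.$$

*On the right, the test functions are evaluated at $F'$ and $G'$.*

The right-hand side is the functional of the graph formed by joining these two peas at a stalk. So for every $k\in\mathcal K$, that graph gives the same likelihood to the evidence and the same posterior law to the two variables.

**Theorem 1** *Let $\mathcal C$ be square-free and let $F,G,H$ be any functions of its path. The following are equivalent.*

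*(a) $\mathcal C$ implies $F\amalg G\mid H$.*

*(b) For almost every $h$, no stage is requisite for both $F$ and $G$ under $\nu^h$.*

*(c) For almost every $h$, $(\mathcal C,\nu^h)$ can be shelled between $F$ and $G$.*

Condition (b) is related to Shafer's notion of independence in a tree, that no situation influences both variables [12]. It concerns single stages only. A continuum of stages may affect both variables without making them dependent.

By Lemma 2 it suffices to prove the corresponding equivalences for fixed evidence $\nu$.

### 3.2 Factorising the functional

A *factorisation* of $Z$ is a pair of families $(a_f)$, $(b_g)$ of positive regular functions on $\mathcal K$ such that

$$Z(fg,k)=a_f(k)\,b_g(k),\qquad a_1(1)=b_1(1)=1,$$

and each function is a polynomial of degree at most $n$ on every segment. Polynomial factorisation is also the method of [3] in the finite case.

**Lemma 3** *If $F\amalg_\nu G$, then $Z$ has a factorisation.*

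**Proof.** Let $E\subset\mathcal U$ be a finite-dimensional subspace. On $1+E$, each $Z(\varphi,\cdot)$ is a polynomial of degree at most $n$, and (1) is a polynomial identity. Let $d_E$ be the least common denominator of the rational functions $Z(g,\cdot)/Z(1,\cdot)$. It divides $Z(1,\cdot)$, so we may normalise it by $d_E(1)=1$.

If $E\subset E'$, the restriction of $d_{E'}$ is a common denominator on $1+E$, and so is divisible by $d_E$. Choose $E_0$ with $\deg d_{E_0}$ maximal. Comparing degrees shows that $d_{E'}$ restricts to $d_E$ whenever $E_0\subset E\subset E'$. These polynomials therefore define a single function $b_1$ on $1+\mathcal U$. Put

$$b_g=b_1\,Z(g,\cdot)/Z(1,\cdot),\qquad a_f=Z(f,\cdot)/b_1 .$$

For $E\supset E_0$, the function $b_g$ is a polynomial on $1+E$. So is $a_f$, because (1) says that $Z(f,\cdot)$ is a common denominator. Their product is $Z(fg,\cdot)$, which bounds their degrees by $n$. Both are positive at $1$ and never vanish on the convex set $\mathcal K$, so both are positive there.

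It remains to prove continuity. Let $1+u_m\to1+u$ boundedly and pointwise. Write $A_m(t,r)$ and $B_m(t,r)$ for the values of $a_f$ and $b_g$ at $1+tu+r(u_m-u)$. The products $A_mB_m$ converge pointwise, hence coefficientwise, to the nonzero polynomial $Z(fg,1+tu)$.

For polynomials of bounded degree in two variables, compactness of the unit sphere gives $\|A\|\,\|B\|\le C\|AB\|$. Since $A_m(0,0)$ and $B_m(0,0)$ are fixed and nonzero, both sequences are bounded. Any limit point of either sequence divides a nonzero polynomial in $t$ alone, and so does not involve $r$. Hence $A_m(1,1)-A_m(1,0)\to0$, and likewise for $B_m$. ■

**Lemma 4** *Suppose that $\nu$-almost every path meets the Borel set $T\subset\mathbb S$ at most once. In a factorisation, $T$ cannot affect both some $a_f$ and some $b_g$.*

**Proof.** Otherwise let the pairs $(k_0,k_0')$ and $(k_1,k_1')$ witness the two effects. Interpolate linearly to obtain pairs $(k_\theta,k_\theta')$ that agree outside $T$. The differences $a_f(k_\theta)-a_f(k'_\theta)$ and $b_g(k_\theta)-b_g(k'_\theta)$ are nonzero polynomials in $\theta$. Choose $\theta\in[0,1]$ at which neither vanishes.

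On the segment from $k_\theta$ to $k'_\theta$, both $a_f$ and $b_g$ are nonconstant polynomials, so their product has degree at least two. But $L_k$, and hence $Z(fg,k)$, is affine on that segment. ■

The posterior means of $f$ and $g$ are $a_f/a_1$ and $b_g/b_1$. Taking $T=\{s\}$ therefore proves that (a) implies (b).

### 3.3 Disjoint requisite stages give independence

**Lemma 5** *If no stage is requisite for both $F$ and $G$ under $\nu$, then $F\amalg_\nu G$.*

**Proof.** Use induction on $n$. When $n=0$ both variables are constant. Otherwise, by symmetry, suppose that the root stage $s_1$ is not requisite for $G$. Then (2) gives, for every $w$,

$$\int w\,\big[Z_1(g,k)Z(1,k)-Z_1(1,k)Z(g,k)\big]\,d\kappa_1=0 .$$

By Lemma 1, for almost every $x$, conditioning on $X_1=x$ leaves all posterior laws of $G$ unchanged. In particular it leaves unchanged the countable set $J$ of stages requisite for $G$.

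Fix $s\in J$. Then $s\ne s_1$, and $s$ is not requisite for $F$. Given $k,k''\in\mathcal K$, let $k'$ equal $k''$ at $s$ and $k$ elsewhere. Define the bounded vector

$$z(x)=\big(Z_1(f,k),\,Z_1(1,k'),\,Z_1(f,k'),\,Z_1(1,k)\big).$$

The primitives $k^w$ and $(k')^w$ differ only at $s$. So by (2), the vector $\int wz\,d\kappa_1$ lies in the closed cone $\{z_1z_2=z_3z_4\}$.

Take $w=\mathbf 1_D+\varepsilon$ and let $\varepsilon\to0$. The average of $z$ over every set $D$ of positive measure then lies in the cone. Taking preimages of small balls shows that the support of the law of $z$ lies in the cone. By Lemma 1, for almost every $x$, the stage $s$ is not requisite for $F$ given $X_1=x$.

Since $J$ is countable, the induction hypothesis applies after almost every $x$. Thus under each $\nu_k$ we have $F\amalg G\mid X_1$ and $G\amalg X_1$. Contraction gives $F\amalg G$. ■

This proves that (b) implies (a).

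### 3.4 Constructing the peas

**Lemma 6** *If $Z$ has a factorisation, then $(\mathcal C,\nu)$ can be shelled between $F$ and $G$.*

**Proof.** We first carry the factorisation along the path. Suppose that $(a^{i-1},b^{i-1})$ factorises $Z_{i-1}$. By Lemma 4, the stage $S_i$ affects at most one of the two families. Suppose that it does not affect $b^{i-1}$, and put

$$a^i_f=Z_i(f,\cdot)/b^{i-1}_1,\qquad b^i_g=b^{i-1}_g. \tag{3}$$

By (2),

$$\int w\,\frac{Z_i(fg,k)}{b_g^{i-1}(k)}\,d\kappa_i=c(w)\,a_f^{i-1}(k^w).$$

The right-hand side does not involve $g$. It is also a polynomial of degree at most $n$ on segments, since $k\mapsto k^w$ is affine. As $w$ is arbitrary, Lemma 1 shows that almost surely, for all $f,g,k,k'$,

$$Z_i(fg,k)=a^i_f(k)b^i_g(k),\qquad \sum_{j=0}^{n+1}(-1)^j\binom{n+1}{j}\,a^i_f\Big(k+\tfrac{j}{n+1}(k'-k)\Big)=0. \tag{4}$$

An analytic function whose differences of order $n+1$ vanish is a polynomial of degree at most $n$. So $(a^i,b^i)$ factorises $Z_i$.

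Call step $i$ *left* if the update (3) satisfies (4) for $\kappa_i$-almost every outcome. This is a measurable property of the past, since it can be checked on $\mathcal K_0$. Call the step *right* otherwise, and use the symmetric update, which is then valid. At the end, $a^n_fb^n_g=fg$ is constant in $k$. Both polynomial factors are therefore constant, and the normalisation gives $a^n_f=f$ and $b^n_g=g$.

Next write sampling from $\kappa_i$ as a measurable function of the past and a uniform variable. Take independent uniforms $U_1,\dots,U_n,V_1,\dots,V_n$. At step $i$ use $U_i$ if the step is left, and $V_i$ if it is right. The resulting path has law $\nu$. Consider

$$M_i=a^i_f(k)\prod_{j\le i,\ j\text{ left}}k(S_j,X_j).$$

This is unchanged at right steps. By (2) and (3), its conditional mean is unchanged at left steps, even given all of $V$. Hence

$$E\Big[f\prod_{j\text{ left}}k(S_j,X_j)\,\Big|\,V\Big]=a_f(k). \tag{5}$$

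By Lemma 1 we can fix a value of $V$ for which (5) holds for all $f,k$ and the stages are almost surely distinct.

With $V$ fixed, the outcome of a right step is a function of the preceding left outcomes. Replace each right step by an unused dummy stage and its unique outcome. The remaining stages, and $F$, are functions of the left outcomes. We obtain a CEG with evidence whose functional is $a_f$, by (5). Fixing $U$ instead gives the second pea. ■

Lemmas 3 and 6 show that (a) implies (c). A shelling gives (1) immediately, so (c) implies (a). This completes the proof of Theorem 1.

### 3.5 Reading a stratified graph

In a stratified graph the criterion can be read without mentioning primitives. We work backwards, merging situations with the same future and deleting florets that are irrelevant to the enquiry. This is a measure-theoretic version of Bryant's reduction of decision diagrams [1].

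**Definition 4** *Let $\nu$ be evidence on a stratified CEG, and put $W_n=(F,G)$. Given $W_i$, let $\lambda_i$ be the $\nu$-conditional law of $(X_i,W_i)$ given the past.*

*Step $i$ is* idle *if $\lambda_i=\mu(S_i,\cdot)\otimes\delta_y$ for some $y$, and then $W_{i-1}=(\ast,y)$. Otherwise it is* active, *and $W_{i-1}=(S_i,\lambda_i)$.*

*The* pruned path *is $R=(R_1,\dots,R_n)$, where $R_i=(S_i,X_i)$ at active steps and $R_i=\ast$ at idle steps.*

Probability measures on a standard Borel space form another such space, so these are all random variables. The values of $W_i$ are the positions of the pruned graph. Below we regard $Z_i$ as the sequence of its values $Z_i(fg,k)$ for $k\in\mathcal K_0$.

**Lemma 7** *Outside a $\nu$-null set, two histories of length $i$ have the same $W_i$ if and only if they have the same $Z_i$. Almost surely, at an idle step $Z_i=Z_{i-1}$ and $\mathbb S_i$ does not affect $Z_{i-1}$. At an active step, $S_i$ is the unique stage in $\mathbb S_i$ that affects $Z_{i-1}$.*

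**Proof.** The first assertion is clear for $i=n$. Assume it for $i$, and fix a history of length $i-1$. Consider the measures

$$m_{fg,k}(dx)=Z_i(fg,k)\,\kappa_i(dx).$$

We have $m_{1,1}=\kappa_i$, and the densities of the others give $Z_i$. So knowing this family is equivalent to knowing $\lambda_i$.

By stratification, $\mathbb S_i$ does not affect $Z_i$. Hence no stage of $\mathbb S_i$ other than $S_i$ can affect $Z_{i-1}$. By (2), $S_i$ fails to affect it exactly when every $m_{fg,k}$ is a multiple of $\mu(S_i,\cdot)$. This says that $\kappa_i=\mu(S_i,\cdot)$ and that $Z_i$ is almost surely constant. In other words the step is idle, and then $Z_i=Z_{i-1}$.

At an active step, $Z_{i-1}$ determines $S_i$, and then determines the measures $m_{fg,k}$ by (2). Conversely, $S_i$ and these measures determine $Z_{i-1}$. This proves the first assertion for $i-1$. ■

**Theorem 2** *A stratified CEG implies $F\amalg G\mid H$ if and only if, for almost every $h$, there is a partition $\{1,\dots,n\}=A\sqcup B$ with the following property. Under $\nu^h$, the parts $R_A$ and $R_B$ of its pruned path are independent, $F$ is a function of $R_A$, and $G$ is a function of $R_B$.*

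**Proof.** Fix evidence $\nu$, and set $k(\ast)=1$. By (2) and Lemma 7, $Z_i(fg,k)\prod_{j\le i}k(R_j)$ is a $\nu$-martingale. Therefore

$$Z(fg,k)=E_\nu\Big[fg\prod_jk(R_j)\Big].$$

The stated property factorises this expectation and gives (1).

Conversely, suppose that $F\amalg_\nu G$ and take a factorisation. Let $A$ consist of those $i$ for which $\mathbb S_i$ affects some $a_f$, and let $B$ be its complement. By Lemma 4, no $\mathbb S_i$ with $i\in A$ affects any $b_g$. Stages outside $\bigcup_i\mathbb S_i$ affect neither family, since polynomials with a constant nonzero product are constant.

Let $k^A$ equal $k$ on $\bigcup_{i\in A}\mathbb S_i$ and $1$ elsewhere, and define $k^B$ likewise. Then the identity

$$Z_i(fg,k)=Z_i(f,k^A)\,Z_i(g,k^B) \tag{6}$$

holds for $i=0$. Write $\alpha_i$ and $\beta_i$ for the two families on its right-hand side.

Suppose that (6) holds at $i-1$ and that $i\in A$. Equation (2) gives

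$$m_{fg,k}=Z_{i-1}(g,k^B)\,m_{f,k^A}.$$

So almost surely $Z_i(fg,k)=Z_i(f,k^A)Z_{i-1}(g,k^B)$. Taking $f=1$ and $k=k^B$ gives $\beta_i=\beta_{i-1}$, and hence (6) at $i$.

By Lemma 7, $\alpha_{i-1}$ determines whether the step is active. If it is idle, $\alpha_i=\alpha_{i-1}$. If it is active, $\alpha_{i-1}$ determines $S_i$ and the measures $m_{f,k^A}$. In both cases, the conditional law of $(R_i,\alpha_i)$ given the whole past is a function of $\alpha_{i-1}$. This function can be taken Borel, since a Borel map that is constant on the fibres of another factors measurably through it [7]. Under that conditional law, $\alpha_i$ is determined by $R_i$.

The same statements hold for $i\in B$ with $\beta$ in place of $\alpha$. The joint law is thus a product of transition kernels, each involving only one side. So $R_A$ and $R_B$ are independent, $\alpha_n$ is a function of $R_A$, and $\beta_n$ is a function of $R_B$. Finally, $\alpha_n$ determines $F$ and $\beta_n$ determines $G$. Lemma 2 completes the proof. ■

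## 4 Dependence Enquiries on BNs

### 4.1 A d-separation theorem for arbitrary functions

Let $\mathcal D$ be a directed acyclic graph on $V=\{1,\dots,n\}$, numbered compatibly with its edges. Give vertex $i$ a state space $\mathbb X_i$ and a reference probability measure $\mu_i$ that is not a point mass. The BN consists of all laws that factorise over $\mathcal D$ with conditional densities relative to the $\mu_i$. Counting and Lebesgue measures are covered by passing to equivalent probability measures.

Call $(A,B,C)$ a *separation* if the three sets are disjoint, their union $U$ contains all its ancestors, and $C$ separates $A$ from $B$ in the moral graph of $U$. Every d-separation statement follows by decomposition from $X_A\amalg X_B\mid X_C$ for some separation [8].

**Theorem 3** *This BN implies $F\amalg G\mid H$ if and only if, for almost every $h$, there is a separation $(A,B,C)$ such that, under $\nu^h$:*

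1. *$X_C$ is constant;*
2. *$X_A$, $X_B$ and $X_{V\setminus U}$ are mutually independent, and $X_{V\setminus U}$ has law $\bigotimes_{i\notin U}\mu_i$;*
3. *$F$ is a function of $X_A$ and $G$ is a function of $X_B$.*

**Proof.** Suppose that the conditions hold. In $Z(fg,k)$, integrate out the vertices of $V\setminus U$ in reverse order. Each contributes $1$. With $X_C$ fixed, each remaining factor involves only $X_A$ or only $X_B$. The integral factorises, which gives (1).

Conversely, take the partition $A_0\sqcup B_0$ constructed in Theorem 2. Its proof shows that the law of $R_i$ given the past depends only on $R_1,\dots,R_{i-1}$. At an idle step, $X_i$ has law $\mu_i$ given the past. So we may generate $(R,X)$ by first generating $R$ and then filling the idle coordinates with independent draws from the $\mu_i$. In particular,

$$(R_{A_0},X_{A_0})\amalg(R_{B_0},X_{B_0}). \tag{7}$$

Let $U$ be the set of steps that are active with positive probability. Let $p$ be a parent of some $v\in U$. On the event $R_v\ne\ast$, the value of $X_p$ is a function of $R_v$. Consequently, if $X_p$ is independent of $R_v$, it is constant.

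If $p\notin U$, then $X_p$ is independent of $R$ and has the nondegenerate law $\mu_p$, a contradiction. So $U$ is ancestral. If $p$ and $v$ lie on opposite sides of the partition, then $X_p$ is constant by (7).

Let $C$ be the set of vertices of $U$ at which $X$ is constant. Put $A=(A_0\cap U)\setminus C$ and $B=(B_0\cap U)\setminus C$. No set consisting of a vertex of $U$ and its parents meets both $A$ and $B$. So $(A,B,C)$ is a separation, and conditions 1 and 2 hold.

Whether a step is active is determined by the earlier entries of $R$. Since $U$ is ancestral, it follows by induction that $R$ is a function of $X_U$. Thus $F$ is a function of $(X_A,X_B)$. By (7), $(F,X_A)$ is independent of $X_B$, so $F$ is a function of $X_A$. The same argument applies to $G$. ■

For functions, the three one-premise rules of conditional independence [2] take the following form. From $F\amalg G\mid H$, and for any function $G'$ of $(G,H)$, we may infer:

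- $G\amalg F\mid H$ (symmetry);
- $F\amalg G'\mid H$ (decomposition);
- $F\amalg G\mid(H,G')$ (weak union).

**Corollary 1** *Suppose that $H$ takes countably many values. The BN implies $F\amalg G\mid H$ if and only if, for each $h$ of positive probability, there is a separation $(A,B,C)$ such that almost surely*

$$\{H=h\}=\{X_C=c\}\cap\{X_A\in E_A\}\cap\{X_B\in E_B\}$$

*for some $c,E_A,E_B$, and on this event $F$ and $G$ are functions of $X_A$ and $X_B$ respectively.*

**Proof.** The density of $\nu^h$ is a multiple of the indicator of $\{H=h\}$. Conditions 1 and 2 of Theorem 3 hold exactly when this indicator has the displayed product form. ■

So at each value $h$, the statement follows from one d-separation. Use weak union to condition on the indicators of $E_A$ and $E_B$, and then apply decomposition.

### 4.2 An independence beyond the three rules

For continuous $H$, condition 2 of Theorem 3 cannot be replaced by a sequence of weak unions.

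**Theorem 4** *Let the BN consist of two unconnected vertices in $\mathbb R^3$ with Lebesgue densities. There is a polynomial map $H$ into $\mathbb R^4$ such that the BN implies $X_1\amalg X_2\mid H$, while every event $\{X_1\in E_1,X_2\in E_2\}$ determined by $H$ has probability $0$ or $1$. The statement cannot be derived from d-separation by the three rules.*

**Proof.** Write $X_1=(x,u)$ and $X_2=(y,v)$, with $x,y\in\mathbb R$ and $u,v\in\mathbb R^2$. Define $H=(p,q)$ by

$$N_x=\begin{pmatrix}x&-x^2\\1&-x\end{pmatrix},\qquad p=u+N_x(v+yu),\qquad q=v+yp .$$

Since $N_x^2=0$, we have $u=p-N_xq$ and $v=q-yp$. For fixed $(x,y)$, this linear change of variables has determinant $\det(I-yN_x)=1$. If $X_1$ and $X_2$ have densities $\pi_1$ and $\pi_2$, then $(x,y,p,q)$ has density

$$\pi_1(x,\,p-N_xq)\;\pi_2(y,\,q-yp).$$

Hence $X_1\amalg X_2\mid H$.

Now suppose that $E_1\times E_2$ has positive measure and equals $\{H\in\Delta\}$ almost everywhere. Let $\phi_x$ and $\chi_y$ be the indicators of the sections of $E_1$ and $E_2$. Almost everywhere,

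$$\mathbf 1_\Delta(p,q)=\phi_x(p-N_xq)\,\chi_y(q-yp).$$

Fix $x$ for which this identity holds almost everywhere and $\phi_x$ is not null. For almost all $y\ne y'$, almost all $u$ with $\phi_x(u)=1$, and almost all $v$, it gives

$$\chi_y(v)=\chi_{y'}\big((I+(y-y')N_x)v+(y-y')(I+yN_x)u\big).$$

Both matrices are invertible. Comparing two values of $u$ and applying Steinhaus' theorem shows that $\chi_{y'}$ is invariant, almost everywhere, under all small translations. So it is constant, and $\chi_y$ is the same constant. Thus $E_2$ has full measure.

It follows that $\phi_x(p-N_xq)=\phi_{x'}(p-N_{x'}q)$ almost everywhere. Since $\det(N_x-N_{x'})=-(x-x')^2$, the two arguments together form linear coordinates on $\mathbb R^4$ when $x\ne x'$. Both functions are therefore constant, and $E_1$ has full measure.

The three rules never reduce the conditioning information. Starting from $X_1\amalg X_2$, its first nontrivial enlargement is by a function of $X_1$ alone or of $X_2$ alone. We have shown that $H$ determines no such nonconstant function. Starting from a separation with an empty side, one side remains a function of the conditioning variable, and neither $X_i$ is a function of $H$. ■

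The equations $p=u+N_xq$ and $q=v+yp$ form a feedback system. The role of the Jacobian in the independences of such systems was observed by Spirtes [14].

### 4.3 The conjecture on compatible trees

Smith and Anderson [13, Section 4.2] conjectured that the statements of a BN can all be obtained, by the three rules, from the cuts and fine cuts of a small set of compatible trees.

Take an ordering of the vertices compatible with $\mathcal D$. Let $D$ be an initial interval, let $D'$ be an interval immediately after it, and let $Q$ be the set of parents of $D'$ that lie in $D$. Call

$$X_{D'}\amalg X_{D\setminus Q}\mid X_Q$$

a *cut statement* of the corresponding tree. These include the level-by-level cuts and fine cuts used there, and those of every truncation of the tree. Each tree has fewer than $n^2/2$ of them.

**Proposition 1** *For BNs on binary variables, the conjecture fails in two ways.*

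1. *Some implied statements cannot be obtained by the three rules from any cut statement of a compatible tree.*
2. *For $n=2m+2$, obtaining the implied statements about one pair of vertices can require more than $2^{m+1}/n^2$ compatible trees.*

**Proof.** Suppose that a statement about three disjoint subvectors is derived from a cut statement. Then one side lies in $D$, the other lies in $D'$, and the conditioning set contains $Q$.

The chain $1\to2\to3\to4\to5$ has only one compatible ordering. It implies $(X_1,X_5)\amalg X_3\mid(X_2,X_4)$, in which neither side precedes the other. This proves the first assertion.

For the second, join vertices $r$ and $t$ by $m$ internally disjoint paths $r\to p_j\to q_j\to t$. Each of the $2^m$ sets $C$ containing exactly one interior vertex of every path is a minimal separator of $r$ and $t$. A derivation of $X_r\amalg X_t\mid X_C$ must start from a cut statement with $Q\subseteq C$ that separates $r$ from $t$. Hence $Q=C$, and $2^m$ different cut statements are needed. ■

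## 5 Discussion

Stalks were introduced as one visible source of independence in a CEG. Theorem 1 shows that in a square-free graph they are the only source, once we condition on the evidence and allow equivalent descriptions of the process. Theorem 2 locates the two peas within a stratified graph. Theorem 3 shows that in a BN they lie on opposite sides of an ordinary d-separation.

Two restrictions are essential. If a stage can be met twice, criterion (b) is no longer necessary: two tosses of one coin are independent, yet they share a requisite stage. The density at each stage must also be unrestricted, since a coin known to be fair is independent of its sum modulo two with a second fair coin. A structural description of the independences in such models is not given here. Nor do we claim an efficient algorithm for checking the criteria on a compactly specified graph.
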